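# Choosing Between Cox and Censored Linear Regression Models with Fewer Subjects than Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection for a censored outcome usually begins with a choice between the Cox model and the linear (accelerated failure time) model. We show that this choice can be made from samples too small to estimate the coefficients. Suppose that the $p$ covariates are uniformly sub-Gaussian, that the survival curves come from a compact family ordered by a linear index with bounded coefficient norm, and that censoring is conditionally independent, with the conditional probability of complete follow-up bounded below. For every fixed accuracy there is $c>0$ such that order $p^{1-c}$ subjects suffice to estimate the population distribution of individual survival curves, and hence its distance from each model. No sparsity is needed, and the covariate and censoring distributions are unknown. For standard Gaussian covariates we obtain sharp thresholds at every sparsity level. With dense coefficients and independent censoring, the threshold is $\sqrt p$. With covariate-dependent censoring, each of $p^{2/3},p^{3/4},p^{4/5},\ldots$ is the exact threshold for some pair of Cox and linear models, so $c$ cannot be chosen independently of the accuracy.

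KEY WORDS: Accelerated failure time model; Cox model; Covariate-dependent censoring; Minimax testing; U-statistics.

RUNNING TITLE: Model Choice for Censored Regression

## 1 Introduction

Genomic studies of survival often record many more covariates than patients. Regularized methods are available for both the Cox model (Antoniadis et al., 2010) and the censored linear model (Li, Dicker and Zhao, 2014), but they can give very different answers. In the myeloma study of Li, Dicker and Zhao, the Cox Dantzig selector retained 97 genes, their linear-model selectors retained 6, and the resulting risk scores behaved differently on validation data. Those authors noted that work on when to use each model, such as Heller and Simonoff (1992), had not reached the high-dimensional setting.

The usual ways to choose are to inspect residuals (Lin, Wei and Ying, 1993) or to fit a model containing both candidates (Chen and Jewell, 2001). Methods with an unknown monotone link also work through an estimated index (Dai et al., 2021; Bladt et al., 2026). When the effect is spread over many covariates and $n=o(p)$, however, every estimate of the coefficient vector can be asymptotically orthogonal to the truth. One might expect the form of the model to be equally inaccessible.

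Results for uncensored regression suggest otherwise. Signal detection and estimation of explained variance can require only about $\sqrt p$ observations (Ingster, Tsybakov and Verzelen, 2010; Dicker, 2014; Verzelen and Gassiat, 2018). The closest work to ours is Kong and Valiant (2018). They estimate the best attainable prediction error from $o(p)$ observations, for linear regression with unknown covariance and for logistic regression with Gaussian covariates, and give lower bounds. For Gaussian designs with $n$ proportional to $p$, Chen, Liu and Mukherjee (2024) estimate functionals of generalized linear models, and Sawaya, Uematsu and Imaizumi (2024) estimate a link function. To our knowledge, no earlier result recovers an unknown link from $o(p)$ observations on a general design, even without censoring.

This paper has three main results. First, for sub-Gaussian designs and ordered single-index models, under the conditions of Section 2, we estimate the whole distribution of individual survival curves to any fixed accuracy from $O(p^{1-c})$ subjects. Second, for standard Gaussian covariates and independent censoring, we give an explicit test of the Cox model against compact families of non-Cox linear models that attains the optimal sample size. Third, for the same design, we determine the sample size needed to distinguish two regular single-index laws from the number of conditional moments they share. Covariate-dependent censoring can make a Cox model and a linear model share any prescribed number.

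Section 2 introduces the models and the quantity to be estimated. Section 3 gives the general upper bound, and Section 4 the sharp thresholds. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 The Two Models and the Distribution of Survival Curves

Let $Y$ be a log survival time, $X\in\mathbb R^p$ a covariate vector and $C$ a censoring time. Follow-up ends at a fixed $\tau$, so $C\le\tau$. We observe $n$ independent copies of $(X,O)$, where $O=(Y^*,\delta)$, $Y^*=Y\wedge C$ and $\delta=I(Y\le C)$. The linear model is
$$Y=X'\beta_0+\epsilon, \tag{1}$$
where $\epsilon$ is independent of $(X,C)$ and has an unknown continuous distribution. The Cox model is
$$P(Y>t\mid X,C)=\exp\{-e^{H(t)-X'\beta_0}\}, \tag{2}$$
where $H$ is an unknown continuous log cumulative baseline hazard. The Weibull model, in which $H$ is affine, belongs to both.

Fix $K\ge1$ and $\kappa>0$. We work in the following class, which accommodates (1), (2) and other transformation models.

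**Condition 1.** $\|\beta_0\|_2\le K$, and $(E|v'X|^r)^{1/r}\le K\sqrt r\,\|v\|_2$ for all $v\in\mathbb R^p$ and $r\ge2$.

**Condition 2.** $P(Y>t\mid X,C)=S(t\mid X'\beta_0)$ for $t\le\tau$, where $S$ is an unknown member of a fixed family $\mathcal S$. Each $S\in\mathcal S$ is continuous on $[-\infty,\tau]\times\mathbb R$, equals 1 at $t=-\infty$, is nonincreasing in $t$, and is nondecreasing in the index. The family is compact under uniform convergence on compact sets.

**Condition 3.** $P(C=\tau\mid X)\ge\kappa$.

The covariates may be discrete or dependent, and their covariance may be singular. Subject to Condition 3, censoring may depend on all of $X$ in an arbitrary way.

Let $\Pi$ be the distribution of the random curve $S(\cdot\mid X'\beta_0)$ in the space of continuous functions on $[-\infty,\tau]$. It describes which prognoses occur in the population, without saying which patient has which. Let $\mathcal W$ be the Wasserstein-1 distance associated with the supremum norm. Define
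$$D_{\rm Cox}(\Pi)=\inf_{S_0}\int\inf_{\theta>0}\sup_{t\le\tau}|f(t)-S_0(t)^\theta|\,d\Pi(f),$$
$$D_{\rm lin}(\Pi)=\inf_{S_0}\int\inf_{a\in\mathbb R}\sup_{t\le\tau}|f(t)-S_0(t-a)|\,d\Pi(f),$$
where $S_0$ ranges over survival functions. These measure departures from proportional hazards and from a location shift. They vanish under (2) and (1), respectively. Each inner infimum is the distance from $f$ to a set, so both functionals are 1-Lipschitz with respect to $\mathcal W$.

## 3 Tree Moments and a Sublinear Sample Size Bound

Let $\Psi$ consist of the functions $\psi(O)=\delta^a e^{j(Y^*-\tau)}$, with $a\in\{0,1\}$ and $j=0,1,\ldots$. Take a finite tree $T$ and attach a label $\psi_a\in\Psi$ to each vertex $a$. With an independent subject at each vertex, define the *tree moment*
$$\mu_T=E\Big\{\prod_a\psi_a(O_a)\prod_{\text{edges }ab}X_a'X_b\Big\}. \tag{3}$$

To estimate it, assign a separate group of $N$ subjects to each vertex. Let $\hat\mu_T$ be the average of the product in (3) over all choices of one subject per group. After choosing a root, this average can be computed from the leaves upward through
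$$\hat w_a=\frac1N\sum_{i\in\text{group }a}X_i\,\psi_a(O_i)\prod_{b\text{ child of }a}X_i'\hat w_b, \tag{4}$$
with the leading factor $X_i$ omitted at the root.

The vectors $\hat w_a$ are estimating functions, and they can be dominated by noise when $n\ll p$. Nevertheless, a tree with $m$ vertices has an accurately estimated moment once $n\gg p^{1-1/m}$ (Lemma 1). Paths give statistics of the kind used by Kong and Valiant (2018). Tree polynomials also appear in the analysis of message passing (Bayati, Lelarge and Montanari, 2015).

The main step is to show that tree moments determine $\Pi$, uniformly over dimensions, designs and censoring mechanisms (Lemma 2). If some relevant part of the index escaped all the population versions of (4), a pairwise comparison of survival times would detect it. This comparison is the one underlying Gehan (1965) and Khan and Tamer (2007).

**Proposition 1** *Let $\alpha\in(0,1)$. There are an integer $m$, a constant $L$ and an estimator $\hat\Pi$, depending only on $\alpha,K,\kappa$ and $\mathcal S$, with the following property. For every $p$, every $n\ge Lp^{1-1/m}$ and every law satisfying Conditions 1–3,*
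$$P\{\mathcal W(\hat\Pi,\Pi)\le\alpha\}\ge1-\alpha .$$
*The estimator is a fixed function of finitely many $\hat\mu_T$. For fixed $\alpha,K,\kappa,\mathcal S$, it takes $O(np)$ operations.*

**Corollary 1** *(model choice) Under the conditions of Proposition 1, both $D_{\rm Cox}(\Pi)$ and $D_{\rm lin}(\Pi)$ are estimated within $\alpha$ with probability at least $1-\alpha$. If one model holds and the distance from the other exceeds $2\alpha$, choosing the smaller estimated distance is correct with probability at least $1-\alpha$.*

Neither model has to hold for the two distances to be estimated. Other Lipschitz functionals of $\Pi$ are covered as well. An example is $E[S(t\mid X'\beta_0)\{1-S(t\mid X'\beta_0)\}]$, the smallest attainable Brier score at time $t$. By contrast, for Gaussian designs with finite $\chi^2$ information, the direction of $\beta_0$ cannot be estimated at all when $n=o(p)$; see Lemma 4(c).

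## 4 Sharp Thresholds for Gaussian Covariates

In this section $X\sim N(0,I_p)$, and $\beta_0$ has at most $s$ nonzero entries, where $1\le s\le p$ is known. Write $\sigma=\|\beta_0\|_2$ and $V=X'\beta_0/\sigma$. Limits are taken as $p\to\infty$, with $n$ and $s$ depending on $p$. For $k\ge1$, put
$$s_k=\min\{s,p^{k/(k+1)}\},\qquad n_k=s_k\log\frac{ep}{s_k^{1+1/k}},\qquad \lambda_k^2=2\log\frac{p}{s_k^{1+1/k}}. \tag{5}$$
Thus $n_k=p^{k/(k+1)}$ when $s\ge p^{k/(k+1)}$. When $s$ is smaller than this by a power of $p$, $n_k$ has order $s\log p$.

Suppose that $O$ depends on $X$ only through $V$. Write $\nu$ for the law of $O$, and $\ell(v,o)$ for the density of $O$ given $V=v$ relative to $\nu$. Moments of $\ell$ are always taken with independent arguments, distributed as $N(0,1)$ and $\nu$. We say that the law has *finite $\chi^2$ information* if $\ell$ has a finite second moment. Model (1) with normal errors and independent censoring is an example.

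### 4.1 Independent Censoring

Define $F(t)=P(Y\le t)$ and $g(t)=E\{VI(Y\le t)\}$. The latter is a cumulative form of the inverse regression curve of Li (1991). Let $\xi$ be independent of $V$ with $P(\xi>z)=\exp(-e^z)$, and let $\Phi_\sigma$ be the distribution function of $\sigma V+\xi$. Gaussian integration by parts gives
$$g=-\sigma F'\ \text{ under (1)},\qquad g=J_\sigma\circ F\ \text{ under (2)}, \tag{6}$$
where $J_\sigma=-\sigma\,\Phi_\sigma'\circ\Phi_\sigma^{-1}$ and $J_\sigma(0)=J_\sigma(1)=0$. Neither relation involves the unknown baseline. They are compatible only in the Weibull case.

**Proposition 2** *Suppose that a Cox model and a linear model, both with nonzero coefficients and standard Gaussian covariates, have the same $F$ on $(-\infty,\tau]$. Suppose also that $g_{\rm Cox}=a\,g_{\rm lin}$ there, for some $a>0$. Then $H$ is affine on $(-\infty,\tau]$, $a\ge1$, and $\epsilon$ is distributed as an increasing affine function of $\xi$ plus an independent centered normal variable. If $a=1$, the normal variable vanishes, and the two models have the same Weibull survival curves given $V$ on $(-\infty,\tau]$.*

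To build a test, split the sample into two halves, each of which we take to have size $n$. From the first half, compute Kaplan–Meier estimates $\hat F$ of $F$ and $\hat G$ of $G(t)=P(C\ge t)$, truncating $\hat G$ below at $\kappa$. Also form $\hat v$ by soft thresholding the coordinates of $n^{-1}\sum_i\delta_iX_i$ at $\lambda_1/\sqrt n$. From the second half, compute
$$\hat g(t)=-\frac{n^{-1}\sum_i(\hat v'X_i)\,\delta_iI(Y_i^*\le t)/\hat G(Y_i^*)}{\big|n^{-1}\sum_i(\hat v'X_i)\,\delta_i\big|^{1/2}}.$$
Reject the Cox model when
$$\hat D=\inf_{1/K\le\sigma\le K}\ \sup_{t\le\tau}|\hat g(t)-J_\sigma\{\hat F(t)\}| \tag{7}$$
exceeds a constant.

**Proposition 3** *Let $X\sim N(0,I_p)$, $\|\beta_0\|_0\le s$ and $1/K\le\sigma\le K$. Suppose that $C$ is independent of $(X,Y)$, $P(C=\tau)\ge\kappa$, and $\kappa\le F(\tau)\le1-\kappa$. Let $\mathcal H_0$ consist of all such Cox laws. Let $\mathcal H_1$ consist of such linear laws with $D_{\rm Cox}\ge\alpha>0$ and error distribution in a fixed weakly compact set of continuous distributions.*

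*(a) For a suitable constant cutoff, both error probabilities of (7) tend to zero uniformly if $n/n_1\to\infty$.*

*(b) Fix the error distribution, $\sigma$ and censoring distribution of any member of $\mathcal H_1$ with finite $\chi^2$ information. There is a Cox law in $\mathcal H_0$ such that, if $n/n_1\to0$, no test has a sum of worst-case error probabilities bounded away from 1. This holds even when only the direction of $\beta_0$ is unknown.*

The threshold $n_1$ is the usual order for detecting a sparse signal of fixed strength. Under these conditions, deciding between the models takes the same order of sample size as detecting that the covariates matter.

The factor $a$ in Proposition 2 is relevant when the Gaussian covariance is unknown. Two-vertex trees then identify $g$ only up to a positive factor. The proposition shows that the only resulting ambiguity is between a Weibull model and a Weibull model with log-normal frailty.

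### 4.2 Covariate-Dependent Censoring

Censoring that depends on the index can alter the inverse regression curve. The relevant quantity then becomes the first conditional moment of $V$ given $O$ that separates the two laws. It resembles the generative exponent of Damian et al. (2024), which compares one single-index law with independence. Here both laws may be easily distinguished from independence.

**Proposition 4** *Let $X\sim N(0,I_p)$, and let $\beta_0$ be an unknown unit vector with $\|\beta_0\|_0\le s$. Consider two fixed conditional laws for $O$ given $X$, indexed by 0 and 1, that depend on $X$ only through $V$. Suppose that they give the same law of $O$, and that $\ell_0$ and $\ell_1$ have finite moments of all orders. Let $k$ be the smallest integer for which $E_0(V^k\mid O)$ and $E_1(V^k\mid O)$ differ with positive probability. Assume that $2\le k<\infty$ and that $E_0(V\mid O)$ is not almost surely zero.*

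*(a) If $n/n_k\to\infty$, there is a test whose worst-case error probabilities tend to zero.*

*(b) If $n/n_k\to0$, the smallest sum of worst-case error probabilities tends to 1.*

Part (b) does not follow by comparing each hypothesis with independence, since $n$ may be far above the detection threshold. We interpolate between the hypotheses and bound the Fisher information along the path. The calculation removes two subjects at a time, in the manner of the cavity method (Talagrand, 2011).

**Proposition 5** *Take $\tau=0$. For every $k\ge2$ there are a Cox model with $D_{\rm lin}>0$, a linear model with $D_{\rm Cox}>0$, and a censoring mechanism for each, that satisfy the assumptions of Proposition 4 with this $k$. They satisfy Conditions 1–3 with $K=1$, $\kappa=1/4$ and a family $\mathcal S$ that does not depend on $k$. The threshold for distinguishing them is therefore $n_k$.*

**Corollary 2** *For this class and every $c>0$, there is $\alpha>0$ such that, with $n\le p^{1-c}$, every rule for choosing between Cox laws with $D_{\rm lin}\ge\alpha$ and linear laws with $D_{\rm Cox}\ge\alpha$ has worst-case error probability at least $1/2-o(1)$.*

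Proposition 1 therefore has the right form. Each fixed accuracy admits an exponent below one, and no single exponent below one works for all accuracies.

## 5 Discussion

Three limitations deserve attention. First, Proposition 1 is proved by compactness. It gives no numerical bound on $m$, and it proves the existence of the final function of the tree moments without constructing it. The test (7) is explicit, but needs a Gaussian design with known covariance and independent censoring.

Second, our results concern the fit of each model to the population. They do not say which penalized estimator predicts better at a given sample size. Condition 1 also excludes covariance matrices whose largest eigenvalue grows with $p$.

Finally, the ordering in Condition 2 cannot simply be dropped. Suppose that $X$ is standard Gaussian and $O$ depends on $X$ only through $|V|$, with finite $\chi^2$ information. Then the right side of (11) below improves to $e^{Bn\rho^2}$. Under the prior with $s=p$, its expectation is at most $(1-2Bn/p)^{-1/2}$. With $n=o(p)$, even the presence of a covariate effect is then undetectable.

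## Reference

Antoniadis, A., Fryzlewicz, P. and Letué, F. (2010) The Dantzig selector in Cox's proportional hazards model. *Scand. J. Statist.*, 37, 531–552.

Bayati, M., Lelarge, M. and Montanari, A. (2015) Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 25, 753–822.

Bitouzé, D., Laurent, B. and Massart, P. (1999) A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.*, 35, 735–763.

Bladt, M., Henzi, A., van den Heuvel, B. and Ziegel, J. (2026) Survival isotonic distributional regression. arXiv:2608.02914.

Chen, X., Liu, L. and Mukherjee, R. (2024) Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint.

Chen, Y.Q. and Jewell, N.P. (2001) On a general class of semiparametric hazards regression models. *Biometrika*, 88, 687–702.

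Dai, R., Song, H., Barber, R.F. and Raskutti, G. (2021) Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

Damian, A., Pillaud-Vivien, L., Lee, J.D. and Bruna, J. (2024) Computational-statistical gaps in Gaussian single-index models. *Conference on Learning Theory*.

Dicker, L.H. (2014) Variance estimation in high-dimensional linear models. *Biometrika*, 101, 269–284.

Gehan, E.A. (1965) A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika*, 52, 203–223.

Heller, G. and Simonoff, J.S. (1992) Prediction in censored survival data: a comparison of the proportional hazards and linear regression models. *Biometrics*, 48, 101–115.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Am. Statist. Ass.*, 58, 13–30.

Ingster, Y.I., Tsybakov, A.B. and Verzelen, N. (2010) Detection boundary in sparse regression. *Electron. J. Statist.*, 4, 1476–1526.

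Khan, S. and Tamer, E. (2007) Partial rank estimation of duration models with general forms of censoring. *J. Econometrics*, 136, 251–280.

Kong, W. and Valiant, G. (2018) Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

Li, K.-C. (1991) Sliced inverse regression for dimension reduction. *J. Am. Statist. Ass.*, 86, 316–327.

Li, Y., Dicker, L. and Zhao, S.D. (2014) The Dantzig selector for censored linear regression models. *Statist. Sinica*, 24, 251–268. We refer to the manuscript version, *A New Class of Dantzig Selectors for Censored Linear Regression Models*.

Lin, D.Y., Wei, L.J. and Ying, Z. (1993) Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika*, 80, 557–572.

Nelson, E. (1973) The free Markoff field. *J. Funct. Anal.*, 12, 211–227.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024) High-dimensional single-index models: link estimation and marginal inference. Preprint.

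Talagrand, M. (2011) *Mean Field Models for Spin Glasses, Volume I.* Springer, Berlin.

Taqqu, M.S. (1977) Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrsch. Verw. Gebiete*, 40, 203–238.

Verzelen, N. and Gassiat, E. (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, 3683–3710.

## Appendix

### A.0: Conventions

The notation $a\lesssim b$ allows a constant that depends on fixed quantities, but never on $n,p$ or $s$. We write $\phi$ for the standard normal density and $\mathrm{He}_j$ for the monic Hermite polynomial of degree $j$. A square-integrable function of a standard Gaussian vector has *rank at least $k$* if it is orthogonal to all polynomials of degree less than $k$.

### A.1: Lemma 1 and the Proof

**Lemma 1** *Under Condition 1, a tree with $m$ vertices satisfies $E\hat\mu_T=\mu_T$ and*
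$$\operatorname{var}(\hat\mu_T)\lesssim\sum_{a=1}^m p^{a-1}/N^a .$$

Proof: Unbiasedness is immediate. Let $h$ be the product in (3), and let $h_A$ be its conditional expectation given the subjects at a set $A$ of vertices. The Hoeffding decomposition gives
$$\operatorname{var}(\hat\mu_T)\le\sum_{A\ne\emptyset}N^{-|A|}Eh_A^2 .$$
It suffices to show that $Eh_A^2\lesssim p^{|A|-1}$.

Hölder's inequality and Condition 1 imply, for fixed vectors $y_1,\ldots,y_r$,
$$\Big\|E\Big\{X\psi(O)\prod_jX'y_j\Big\}\Big\|_2\lesssim\prod_j\|y_j\|_2. \tag{8}$$
Delete $A$ from the tree. A remaining component adjacent to $r$ vertices of $A$ is joined to each by exactly one edge. It therefore contributes to $h_A$ an $r$-linear form in their covariate vectors. Integrating out its vertices leaf by leaf, using (8), bounds this form by a constant times the product of the norms of its arguments. An edge inside $A$ contributes a form of the same kind, with $r=2$.

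Every fixed moment norm of $\|X\|_2$ is $\lesssim\sqrt p$. Condition on all but one argument of a form and apply Condition 1 to the last. This shows that every fixed moment norm of the form is $\lesssim p^{(r-1)/2}$.

Contracting each component to a point leaves a tree. Counting its edges gives $\sum(r-1)=|A|-1$, where the sum is over all the forms. Hölder's inequality and $|\psi|\le1$ finish the proof. □

### A.2: Lemma 2 and the Proof

**Lemma 2** *Let $P_i$ and $P_i'$ be sequences of laws satisfying Conditions 1–3, in arbitrary dimensions. If $\mu_T(P_i)-\mu_T(P_i')\to0$ for every labelled tree $T$, then $\mathcal W(\Pi_i,\Pi_i')\to0$.*

Proof: For a rooted tree $T$ with root label $\psi$ and child subtrees $T_1,\ldots,T_r$, define recursively
$$M_T=\psi(O)\prod_{j=1}^rZ_{T_j},\qquad w_T=E(XM_T),\qquad Z_T=X'w_T .$$
Then $\mu_T=EM_T$. By (8), $\|w_T\|_2$ is bounded by a constant depending only on $T$ and $K$. Let $Z$ be the countable collection of all $Z_T$. Since child subtrees may be repeated, the $M_T$ comprise all monomials in $(e^{Y^*-\tau},\delta,Z)$.

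We show that, along a subsequence of any given subsequence, $\Pi_i$ converges to a limit determined by the limits of the $\mu_T(P_i)$. Applying this to both sequences proves the lemma.

*Step 1: a limiting model.* Put $U=X'\beta_0$, and replace $Y$ by $\tau+1$ whenever $Y>\tau$. This does not change $O$. By compactness and a diagonal argument, we may assume that the following all converge: the links $S_i$ to some $S\in\mathcal S$; the laws of $(Z,U,C,Y)$; and the inner products $w_T'w_{T'}$ and $w_T'\beta_0$.

For bounded continuous $h$, pass to the limit in
$$E_i\{h(Z,U,C)I(Y>t)\}=E_i\{h(Z,U,C)S_i(t\mid U)\}$$
at continuity points $t$. The limiting law satisfies $P(Y>t\mid Z,U,C)=S(t\mid U)$. In particular, $P(Y=C)=0$, so $O$ converges jointly with the other variables. All joint polynomial moments converge by Condition 1. Since $\{C=\tau\}$ is closed, the portmanteau theorem also gives $P(C=\tau\mid Z,U)\ge\kappa$. Finally, $\Pi_i$ converges weakly, and hence in $\mathcal W$, to the law $\Pi$ of $S(\cdot\mid U)$.

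Each limiting $Z_T$ is sub-Gaussian. Consequently the limiting tree moments determine the law of $(O,Z)$, and the span of the $M_T$ is dense in $L^2$ of that law.

*Step 2: a residual orthogonal to the observations.* Enumerate the rooted trees. Under $P_i$, let $W$ be the matrix whose columns are the first $r$ vectors $w_T$, and set
$$c=(W'W+r^{-1}I)^{-1}W'\beta_0,\qquad b=\beta_0-Wc .$$
The singular value decomposition gives $\|b\|_2\le K$ and $\|W'b\|_2\le K/\sqrt r$. Also $E\{(X'b)M_T\}=b'w_T$, and $c$ converges as $i\to\infty$.

In the limiting model there is therefore a variable $R_r$, equal to $U$ minus a finite linear combination of the $Z_T$, such that
$$ER_r^2\le2K^4,\qquad |E(R_rM_T)|\le K/\sqrt r\quad\text{for the first }r\text{ trees}.$$
Let $R$ be a weak $L^2$ subsequential limit as $r\to\infty$. Then $U-R$ is a function of $Z$, and $R$ is orthogonal to every $M_T$. Hence
$$E(R\mid O,Z)=0. \tag{9}$$

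*Step 3: the survival curve is a function of $Z$.* Let tildes denote a second copy of the limiting model, conditionally independent of the first given $Z$. Define
$$\Gamma=\tilde\delta I(\tilde Y^*<Y^*)-\delta I(Y^*<\tilde Y^*).$$
Since $U-\tilde U=R-\tilde R$, (9) gives $E\{(U-\tilde U)\Gamma\}=0$.

Condition on $(Z,U,\tilde U,C,\tilde C)$ and suppose that $U\ge\tilde U$. Write $F_1=1-S(\cdot\mid U)$, $F_2=1-S(\cdot\mid\tilde U)$, $d=F_2-F_1\ge0$ and $t=C\wedge\tilde C$. Integration by parts shows that the conditional mean of $\Gamma$ is
$$\int_{-\infty}^t\{(1-F_1)\,dF_2-(1-F_2)\,dF_1\}
=d(t)\Big\{1-\frac{F_1(t)+F_2(t)}2\Big\}+\int_{-\infty}^t d(x)\,d(F_1+F_2)(x). \tag{10}$$
This is nonnegative. For $t=\tau$, it is strictly positive unless $d$ vanishes identically. Indeed, if $d(x)>0$, then $F_2$ puts positive mass between the last zero of $d$ before $x$ and $x$ itself.

The case $U<\tilde U$ is symmetric. Moreover, $P(C=\tilde C=\tau\mid Z,U,\tilde U)\ge\kappa^2$. It follows that $S(\cdot\mid U)=S(\cdot\mid\tilde U)$ almost surely. Thus $S(\cdot\mid U)$ equals a function $S_Z$ of $Z$.

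*Step 4: identification.* We now have $P(Y>t\mid Z,C)=S_Z(t)$ and $P(C=\tau\mid Z)\ge\kappa$. Therefore
$$S_Z(t)=\exp\Big\{-\int_{-\infty}^t\frac{P(Y^*\in dx,\delta=1\mid Z)}{P(Y^*\ge x\mid Z)}\Big\},\qquad t\le\tau,$$
with $e^{-\infty}=0$. So $\Pi$ is determined by the law of $(O,Z)$, and hence by the limiting tree moments. □

### A.3: Proof of Proposition 1 and Corollary 1

There are a finite set $\mathcal T$ of trees and $\zeta>0$ such that any two admissible laws with
$$\max_{T\in\mathcal T}|\mu_T(P)-\mu_T(P')|\le\zeta$$
satisfy $\mathcal W(\Pi,\Pi')\le\alpha$. Otherwise, taking the first $i$ trees and $\zeta=1/i$ would contradict Lemma 2.

Over all admissible laws and dimensions, the vectors $(\mu_T)_{T\in\mathcal T}$ form a bounded set. Fix finitely many admissible laws whose vectors form a $\zeta/4$-net in the maximum norm. Choose the one nearest to $(\hat\mu_T)_{T\in\mathcal T}$, and let $\hat\Pi$ be its distribution of curves. If every estimated moment is within $\zeta/4$ of its mean, then $\mathcal W(\hat\Pi,\Pi)\le\alpha$.

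Let $m$ be the largest size of a tree in $\mathcal T$, and take $N=\lfloor n/m\rfloor$. If $n\ge Lp^{1-1/m}$ and $L\ge2m$, Lemma 1 bounds each variance by a constant times $1/L$. Chebyshev's inequality gives the required probability for large $L$. The operation count follows from (4).

Corollary 1 follows because the two distances are 1-Lipschitz. □

### A.4: Proof of Proposition 2

Let $\sigma_0$ and $\sigma_1$ be the coefficient norms in the Cox and linear models. Under the linear model, $F$ is a Gaussian convolution, so it is real analytic with positive derivative. Since $E\{VI(V\le x)\}=-\phi(x)$,
$$g_{\rm lin}(t)=-E\phi\{(t-\epsilon)/\sigma_1\}=-\sigma_1F'(t).$$
The same calculation under the Cox model gives $F=\Phi_{\sigma_0}\circ H$ and $g_{\rm Cox}=-\sigma_0\Phi_{\sigma_0}'\circ H$. This verifies (6) and shows that $H$ is finite and smooth on $(-\infty,\tau]$.

The identity $g_{\rm Cox}=a\,g_{\rm lin}$ now reads
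$$\sigma_0\Phi_{\sigma_0}'(H)=a\sigma_1\Phi_{\sigma_0}'(H)H'.$$
Hence $H(t)=bt+h$, where $b=\sigma_0/(a\sigma_1)$.

Put $\xi_1=(\xi-h)/b$. The distribution functions of $\sigma_1V+\epsilon$ and $a\sigma_1V+\xi_1$ agree on a half-line. Both are analytic, so they agree everywhere. Consequently
$$Ee^{iy\epsilon}=Ee^{iy\xi_1}\exp\{-(a^2-1)\sigma_1^2y^2/2\}.$$
Now $|Ee^{iy\xi}|^2=\pi y/\sinh(\pi y)$ decays only exponentially, so boundedness of the left side forces $a\ge1$. The display identifies the law of $\epsilon$. For $a=1$, both conditional survival functions equal $\exp(-e^{bt+h-\sigma_0V})$. □

### A.5: Lemma 3 and the Proof

**Lemma 3** *Let $X\sim N(0,I_p)$, and let $O$ depend on $X$ only through $V=X'\beta$, where $\beta$ is an $s$-sparse unit vector. For $|\psi|\le1$, put $a=E\{V\psi(O)\}$. Form $\hat v$ by soft thresholding $n^{-1}\sum_i\psi(O_i)X_i$ at $\lambda_k/\sqrt n$. If $n/n_k\to\infty$, then, uniformly over these laws,*
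$$\hat v'\beta=a+o_P(1),\qquad \|\hat v\|_2^2=o_P(n^{1/k}).$$

Proof: The components of the $X_i$ perpendicular to $\beta$ are Gaussian and independent of the $(V_i,O_i)$. The vector being thresholded can therefore be represented as
$$\tilde a\beta+b\,z/\sqrt n,$$
where $z\sim N(0,I_p)$, $0\le b\le1$ and $\tilde a=a+O_P(n^{-1/2})$.

If $s\ge p^{k/(k+1)}$, then $\lambda_k=0$. The first claim is immediate, and $\|\hat v\|_2^2=O_P(1+p/n)=o_P(n^{1/k})$.

Otherwise, let $A$ be the support of $\beta$. Then
$$\|\hat v_A-\tilde a\beta_A\|_2\le(\lambda_k\sqrt s+\|z_A\|_2)/\sqrt n=o_P(1).$$
Since $E(|z_1|-\lambda)_+^2\le e^{-\lambda^2/2}$, we also have
$$E\|\hat v_{A^c}\|_2^2\le pe^{-\lambda_k^2/2}/n=s^{1+1/k}/n=o(n^{1/k}).$$
Both claims follow. □

### A.6: Lemma 4 and the Proof

Let $\pi_s$ be the uniform distribution on vectors with exactly $s$ nonzero entries, each $\pm s^{-1/2}$. Let $P_*$ be the reference law under which $X\sim N(0,I_p)$ and $O\sim\nu$ are independent. Suppose that $B=E_*\ell^2-1<\infty$, and put
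$$L_n(\beta)=\prod_{i=1}^n\ell(X_i'\beta,O_i),\qquad \bar L=\int L_n(\beta)\,d\pi_s(\beta).$$
For two unit vectors, write $\rho=\beta'\tilde\beta$. The Hermite expansion of $\ell(\cdot,o)$ has constant term 1. Thus $E_*\{\ell(X'\beta,O)\ell(X'\tilde\beta,O)\}=1+\sum_{j\ge1}c_j\rho^j$, where $c_j\ge0$ and $\sum_jc_j=B$. It follows that
$$E_*\{L_n(\beta)L_n(\tilde\beta)\}\le e^{Bn|\rho|}. \tag{11}$$

Let $E_\pi$ denote expectation over two independent prior draws. The size of the intersection of their supports is hypergeometric. Its convex functions have no larger expectation than under the corresponding binomial law (Hoeffding, 1963, Theorem 4). Averaging over signs therefore gives
$$E_\pi\cosh(\lambda\rho)\le\exp\Big[\frac{s^2}{p}\{\cosh(\lambda/s)-1\}\Big]. \tag{12}$$

**Lemma 4** *(a) If $s\le\sqrt p$ and $n/n_1\to0$, then $E_*|\bar L-1|\to0$.*

*(b) Generate at most $n$ observations from the mixture, and draw $\beta,\tilde\beta$ independently from the posterior. For $q,y>0$,*
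$$P(|\rho|>q)\le e^{-y}+e^yE_\pi\{e^{Bn|\rho|}I(|\rho|>q)\}.$$

*(c) If $s=p$ and $n=o(p)$, every unit-vector estimator satisfies $E(\hat\beta'\beta)^2\to0$ under the prior.*

Proof: (a) Write $x=\log(ep/s^2)\ge1$ and $n=\gamma sx$, where $\gamma\to0$. Once $2B\gamma\le1$, the exponent in (12) at $\lambda=2Bn$ is
$$e^{1-x}\{\cosh(2B\gamma x)-1\}\le e(2B\gamma)^2\to0.$$
Since $(e^z-1)^2\le2(\cosh2z-1)$ for $z\ge0$, we obtain $E_\pi e^{Bn|\rho|}\to1$. By (11), $E_*(\bar L-1)^2\to0$.

(b) The data and the two posterior draws have density $L_n(\beta)L_n(\tilde\beta)/\bar L$ relative to $P_*^n\otimes\pi_s\otimes\pi_s$. The event $\bar L<e^{-y}$ has mixture probability at most $e^{-y}$. On its complement, use $1/\bar L\le e^y$ and (11). The same bound applies with fewer observations.

(c) For fixed $q$, the prior expectation in (b) is at most $2e^{Bn-pq^2/2}$. Taking $y=\sqrt p$ shows that $E\rho^2\to0$ for posterior draws. Finally,
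$$E(\hat\beta'\beta)^2\le E\|E(\beta\beta'\mid\text{data})\|_F\le(E\rho^2)^{1/2}.\qquad\square$$

### A.7: Proof of Proposition 3

(a) Let $D$ be (7) evaluated at the true $(F,g)$. It is zero under $\mathcal H_0$. Under $\mathcal H_1$, the pair consisting of the error distribution and $\sigma$ ranges over a subset of a compact set on which $D_{\rm Cox}\ge\alpha$. Weak convergence to a continuous distribution function is uniform, so $D$ and $D_{\rm Cox}$ are continuous in this pair.

If $D=0$, the infimum is attained at some $\sigma_0$. The Cox model with $H=\Phi_{\sigma_0}^{-1}\circ F$ then has the same $F$ and $g$. Proposition 2 gives $D_{\rm Cox}=0$, a contradiction. Thus $D\ge2c_0$ on $\mathcal H_1$, for some $c_0>0$.

Since $g\le0$,
$$a=E(V\delta)=Eg(C)\le\kappa g(\tau).$$
This is bounded away from zero under both hypotheses, by (6), the bounds on $F(\tau)$ and compactness. Also $P(Y^*=\tau)\ge\kappa^2$. The Kaplan–Meier estimates are therefore consistent in supremum norm on $(-\infty,\tau]$, uniformly over both hypotheses (Bitouzé, Laurent and Massart, 1999).

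Condition on the first half of the sample, and write $\beta=\beta_0/\sigma$. The numerator in $\hat g$, without the leading minus sign, has mean
$$(\hat v'\beta)\,E\{V\delta I(Y^*\le t)/\hat G(Y^*)\}.$$
By Lemma 3 with $k=1$, this is $ag(t)+o_P(1)$ uniformly in $t$. Symmetrization and Doob's inequality, applied to partial sums ordered by $Y_i^*$, bound its expected maximal fluctuation by a constant times $\|\hat v\|_2/\sqrt n=o_P(1)$. Similarly, the average in the denominator is $a^2+o_P(1)$.

Because $a<0$, it follows that $\sup_t|\hat g(t)-g(t)|\to0$ in probability. The function $(\sigma,x)\mapsto J_\sigma(x)$ is uniformly continuous on $[1/K,K]\times[0,1]$. Hence $\hat D-D\to0$ uniformly, and the cutoff $c_0$ works.

(b) Take the Cox law with the same $\sigma$ and censoring distribution, and with $H=\Phi_\sigma^{-1}\circ F$. It gives the same law of $O$. For a censored observation, its likelihood ratio is at most $1/\kappa$. For an event, it is $\lesssim e^{-\sigma v}$, because the density of $\xi$ is at most $e^z$ and $\Phi_\sigma'(z)\gtrsim e^z$ for $z\le H(\tau)$.

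Both laws thus have finite $\chi^2$ information. Apply Lemma 4(a) with sparsity $\lfloor s_1\rfloor$. Both mixtures approach the same reference law in total variation, which proves the claim. □

### A.8: Lemma 5 and the Proof

The following is a form of a familiar moment bound for weakly correlated Gaussian variables; compare Taqqu (1977).

**Lemma 5** *Let $z_1,\ldots,z_r$, $r\ge2$, be jointly Gaussian vectors of a common dimension, each standard, with $\operatorname{cov}(z_a,z_b)=\rho_{ab}I$. Suppose that $t_a\in(0,1]$ and $|\rho_{ab}|\le t_at_b/r^2$ for $a\ne b$. If $f_a$ has rank at least $k_a$, then*
$$\Big|E\prod_af_a(z_a)\Big|\le\prod_at_a^{k_a}\|f_a\|_2 .$$

Proof: Put $u_a=t_a/\sqrt r$. The matrix with unit diagonal and off-diagonal entries $\rho_{ab}/(u_au_b)$ is diagonally dominant, and hence is a correlation matrix. We can therefore write
$$z_a=u_az_a^*+(1-u_a^2)^{1/2}z_a^\circ,$$
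where each $z_a^*$ is standard and the $z_a^\circ$ are standard, mutually independent, and independent of the $z_a^*$.

Let $\mathsf T_u$ be the Gaussian noise operator, which multiplies the Hermite component of degree $j$ by $u^j$. Conditioning on the $z_a^*$ and using Hölder's inequality bounds the expectation by $\prod_a\|\mathsf T_{u_a}f_a\|_r$. Nelson's (1973) inequality states that $\|\mathsf T_uf\|_r\le\|f\|_2$ for $u\le(r-1)^{-1/2}$. Thus
$$\|\mathsf T_{u_a}f_a\|_r\le\|\mathsf T_{t_a}f_a\|_2\le t_a^{k_a}\|f_a\|_2.\qquad\square$$

### A.9: Proof of Proposition 4

(a) Apply Lemma 3 to half of the sample, with $\psi=\operatorname{sgn}E_0(V\mid O)$. Then $a>0$, and it has the same value under both hypotheses. Put
$$\chi(O)=\operatorname{sgn}[E_1\{\mathrm{He}_k(V)\mid O\}-E_0\{\mathrm{He}_k(V)\mid O\}].$$
On the other half, average
$$\chi(O_i)\,\|\hat v\|_2^k\,\mathrm{He}_k(\hat v'X_i/\|\hat v\|_2),$$
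interpreted as zero if $\hat v=0$. Under hypothesis $j$, its conditional mean is $(\hat v'\beta_0)^kE_j\{\chi(O)\mathrm{He}_k(V)\}$. Its conditional variance is at most $k!\,\|\hat v\|_2^{2k}/n=o_P(1)$. The two limiting means differ, so their midpoint is a suitable cutoff.

(b) If $s\le p^{1/3}$, then $n_k\le3n_1$, and Lemma 4(a) applies. Otherwise replace $s$ by $\lfloor s_k\rfloor$ and use the prior $\pi_s$. We may assume that $n\ge2$. Write
$$x=\log(ep/s^{1+1/k})\ge1,\qquad n=\gamma sx,\qquad \gamma\to0 .$$
For $0\le\theta\le1$, set $\ell=\ell_0+\theta\Delta$, where $\Delta=\ell_1-\ell_0$. Let $P_\theta$ be the corresponding mixture law of the sample. All moments of $\ell$, and in particular $B$, are bounded uniformly in $\theta$; below, $B$ denotes a common upper bound. For $\nu$-almost every $o$, the function $\Delta(\cdot,o)$ has rank at least $k$.

*Step 1: posterior draws are nearly orthogonal.* Put
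$$y=(\log p)^2,\qquad q=(s/p)e^{1+Bn/s}+2y/s .$$
Using (12) with $\lambda=Bn+s$ gives
$$E_\pi\{e^{Bn|\rho|}I(|\rho|>q)\}\le2\exp\{(s^2/p)e^{\lambda/s}-sq\}=2e^{-2y}.$$
By Lemma 4(b), two posterior draws based on at most $n$ subjects satisfy
$$P(|\rho|>q)\le3e^{-y}. \tag{13}$$
Moreover,
$$nq^k\lesssim\gamma xe^{-kx(1-B\gamma)}+n(y/s)^k\to0, \tag{14}$$
since $k\ge2$ and $s\ge p^{1/3}$. For large $p$, we also have $n\le p$ and $q\le p^{-1/(2k+2)}$.

*Step 2: the Fisher information.* Let angle brackets denote posterior averaging over $\beta$ given subjects $3,\ldots,n$. Write $\ell^{(i)}=\ell(X_i'\beta,O_i)$, and define $\Delta^{(i)}$ similarly. Put
$$A_1=\langle\Delta^{(1)}\ell^{(2)}\rangle,\qquad A_2=\langle\ell^{(1)}\Delta^{(2)}\rangle,\qquad W=\langle\ell^{(1)}\ell^{(2)}\rangle .$$
Differentiating the mixture density and using exchangeability gives
$$I_\theta=E_*\{(\partial_\theta\bar L)^2/\bar L\}=nE(A_1^2/W)+n(n-1)E(A_1A_2/W). \tag{15}$$
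In the last two expectations, subjects $3,\ldots,n$ follow their mixture law, while subjects 1 and 2 independently follow $P_*$.

Let $\theta_*=\min(\theta,1-\theta)\ge p^{-2}$. Since $|\Delta|\le\ell/\theta_*$, we have $|A_j|\le W/\theta_*$. Ratios are taken to be zero when $W=0$. With $M=30(k+1)$, insert into (15) the identity
$$\frac1W=\sum_{j=0}^{M-1}(1-W)^j+\frac{(1-W)^M}{W}. \tag{16}$$

*Step 3: the polynomial terms.* Fix $j<M$, and take $r=j+2$ independent posterior draws $\beta^1,\ldots,\beta^r$. For $J\subset\{1,2\}$, define
$$\Psi_J=E_*\Big\{\prod_{a\in J}\Delta(X'\beta^a,O)\prod_{a\notin J}\ell(X'\beta^a,O)\Big\},$$
where $a$ ranges over $1,\ldots,r$ and the draws are held fixed. Independence of subjects 1 and 2 gives
$$E(A_1^2W^j)=E(\Psi_{\{1,2\}}\Psi_\emptyset),\qquad E(A_1A_2W^j)=E(\Psi_{\{1\}}\Psi_{\{2\}}).$$

Every $\Psi_J$ is bounded, by Hölder's inequality. Suppose that all inner products between different draws have absolute value at most $q$. If $J\ne\emptyset$, apply Lemma 5 conditionally on $O$, with $t_a=r^2q$ for one $a\in J$ and $t_a=1$ for the others. Integrating over $O$ by Hölder's inequality gives $|\Psi_J|\lesssim q^k$. By (13),
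$$|E(A_1^2W^j)|\lesssim q^k+e^{-y},\qquad |E(A_1A_2W^j)|\lesssim q^{2k}+e^{-y}.$$

*Step 4: the remainder.* The contribution of the last term of (16) to either expectation in (15) is at most
$$\theta_*^{-2}E(W|1-W|^M)\le\theta_*^{-2}(EW^2)^{1/2}\{E(W-1)^{2M}\}^{1/2}.$$
Jensen's inequality bounds $EW^2$. Express $(W-1)^{2M}$ using $r=2M$ posterior draws. For fixed $(o_1,o_2)$, the function $\ell(z_1,o_1)\ell(z_2,o_2)-1$ has Gaussian mean zero, and so has rank at least one. Apply Lemma 5 to the vectors $(X_1'\beta^a,X_2'\beta^a)$, with every $t_a=r\sqrt q$. Together with (13) and Hölder's inequality, this gives
$$E(W-1)^{2M}\lesssim q^M+e^{-y}.$$

Combining the steps, uniformly for $p^{-2}\le\theta\le1-p^{-2}$,
$$I_\theta\lesssim nq^k+(nq^k)^2+p^6(q^{M/2}+e^{-y/2})\to0 .$$
The two omitted end intervals each change the sample law by at most $np^{-2}$ in total variation. On the remaining interval, $E_*|\partial_\theta\bar L|\le I_\theta^{1/2}$. Hence
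$$\|P_0-P_1\|_{\rm TV}\le\frac{2n}{p^2}+\frac12\int_{p^{-2}}^{1-p^{-2}}I_\theta^{1/2}\,d\theta\to0.\qquad\square$$

### A.10: Proof of Proposition 5 and Corollary 2

*The two models.* Fix a smooth, nonnegative, nonzero function $\omega$ supported in $[-2,-1]$. For $0<\eta\le1$, define hazards
$$h_0(t,v)=e^{t-v}\{1+\eta\omega(t)\},\qquad h_1(t,v)=e^{t-v}\{1+\eta\omega(t-v)\},$$
with survival functions $S_0(t\mid v)$ and $S_1(t\mid v)$. The first is a Cox model and the second a linear model. As $\eta$ ranges over $[0,1]$, these links form a compact family satisfying Condition 2.

*The censoring mechanisms.* In the Cox model, use independent censoring with $G_0(t)=P(C\ge t)=1-e^t/2$ for $t\le0$. Let $b(v)$ be the vector of the $2k+2$ functions $v^i$ and $v^ie^{-v}$, $0\le i\le k$. Define the conditional at-risk probabilities
$$R_0=G_0S_0,\qquad R_1=G_0S_1+\mathbf c(t)^\top b(v)\,I(3\le v\le4).$$
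We choose $\mathbf c(t)$ so that, for $0\le i\le k$ and $t\le0$,
$$\int v^i(R_1-R_0)\phi\,dv=\eta e^tI(i=k),\qquad e^{-t}\int v^i(h_1R_1-h_0R_0)\phi\,dv=0. \tag{17}$$

For $v\in[3,4]$ and $t\le0$, we have $h_1=e^{t-v}$. Thus (17) is a linear system for $\mathbf c(t)$ with the constant matrix $\int_3^4bb^\top\phi\,dv$. This matrix is positive definite, since the entries of $b$ are linearly independent.

The functions $S_0-S_1$ and $e^{-t}(h_0S_0-h_1S_1)$, together with their $t$-derivatives, are $\lesssim\eta(1+e^{-3v})$ in absolute value. They vanish unless $t\ge-2$ or $v\le t+2$. Since $I(v\le t+2)\le e^{t+2-v}$, the right side of the linear system and its derivative are $O(\eta e^t)$. Therefore
$$\|\mathbf c(t)\|_2+\|\partial_t\mathbf c(t)\|_2\lesssim\eta e^t,$$
with a constant depending on $k$.

Set $G_1=R_1/S_1$. On $[3,4]$, both $1/S_1$ and its $t$-derivative are bounded. For sufficiently small $\eta$, depending on $k$, it follows that
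$$G_1(-\infty\mid v)=1,\qquad e^t/4\le-\partial_tG_1(t\mid v)\le e^t,\qquad G_1(0\mid v)\ge1/4 .$$
So $G_1$ defines a censoring distribution satisfying Condition 3.

*The conditional moments.* Given $V=v$, the law of $O$ has three parts: event density $h_jR_j$, censoring density $-\partial_tR_j-h_jR_j$ for $t<0$, and an atom $R_j(0,v)$ at $(0,0)$. By (17) and its derivative, all three parts have the same moments in $V$ of orders $0,\ldots,k-1$ under the two models. The moments of order $k$ differ at the atom.

The conditional event density is $\lesssim e^{t-v}$, and its marginal density is $\gtrsim e^t$. The conditional censoring density is $\lesssim e^t$, and its marginal density is $\gtrsim e^t$. The atom has positive mass. Consequently $\ell_j\lesssim1+e^{-v}$, which has all moments. Also $E_0(V\delta)<0$. These are the assumptions of Proposition 4.

*The linear model has $D_{\rm Cox}>0$.* Suppose otherwise. Along a minimizing subsequence of baselines, almost every curve $S_1(\cdot\mid v)$ is a uniform limit of powers of those baselines. Let $\Lambda$ be the cumulative hazard of its error. Taking logarithms and passing to the limit gives
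$$\Lambda(t-v)\Lambda(\tilde t-\tilde v)=\Lambda(\tilde t-v)\Lambda(t-\tilde v)$$
for almost all $v,\tilde v$ and all $t,\tilde t\le0$. Now $\Lambda(z)=e^z$ for $z\le-2$. Taking $\tilde t$ very negative and $\tilde v$ large forces $\Lambda(z)=e^z$ everywhere, contrary to $\omega\ne0$.

*The Cox model has $D_{\rm lin}>0$.* Suppose otherwise. Choose $\tilde v\ge v+2$ such that both curves are uniform limits of shifts of a common sequence of baselines. Since $S_0(0\mid v)<S_0(0\mid\tilde v)<1$, the differences between the shifts are eventually positive and bounded. Along a subsequence they converge to some $a$, and
$$S_0(t\mid\tilde v)=S_0(t-a\mid v),\qquad t\le0 .$$
Taking $t\le-2$ gives $a=\tilde v-v\ge2$. The display then forces the cumulative baseline hazard to equal $e^t$ for every $t\le0$, again a contradiction. This proves Proposition 5.

For Corollary 2, choose $k\ge2$ with $1/(k+1)<c$. Let $\alpha$ be the smaller of the two positive distances just established, and apply Proposition 4(b) with $s=p$. □
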